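\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\T}{{\cal T}}
\newcommand{\bs}{\boldsymbol\sigma}

\begin{document}
\title{Exact Competitive Ratios for Minimizing Completion Time on an Energy Harvesting Gaussian Multiple Access Channel with Known Packet Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ energy harvesting users that send packets of commonly known sizes $B_1,\dots,B_K$ over a Gaussian multiple access channel (GMAC). Batteries are unlimited, energy arrivals are arbitrary, and each user sees only its own past arrivals. For two users, Vaze bounded the optimal competitive ratio between $1.356$ and $2$, against an offline algorithm that shares the channel equally. We allow the online users to share it unequally. For the time at which all packets can be jointly decoded, we prove that the optimal ratio against the same benchmark is exactly $1+\kappa/K$, where $\kappa=\max_S(\sum_{i\in S}B_i)^2/\sum_{i\in S}B_i^2$. This is below $2$ unless all sizes are equal. Against the fully coordinated offline optimum, the optimal ratio is exactly $1+\kappa$. One deterministic algorithm attains both values, and private randomization improves neither. For unequal sizes we also beat $2$ for every individual user, against the equal sharing benchmark, with rates that lie in the capacity region at every instant. Finally, if users see the arrivals of their neighbors in a graph of independence number $\alpha$, then ratio $1+\alpha$ is achievable against the coordinated optimum, and this is tight for equal sizes.
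\end{abstract}

\section{Introduction}
Consider several transmitters that run on harvested energy, each holding one packet for a common destination. Sending fast is expensive in energy, and a transmitter cannot tell whether what it spends will be replaced. On a shared channel there is a second unknown. The energy a packet needs depends on what the other transmitters are doing, and that depends on harvests which are observed elsewhere. In this paper we compute the worst case delay caused by these two unknowns together.

In prior work, Yang and Ulukus solved the offline completion time problem for one user \cite{YU1} and studied it for the two-user GMAC \cite{YU2}. Vaze \cite{Vaze} introduced the online problem with arbitrary arrivals. He showed that a generalized lazy online algorithm (GLO) is $2$-competitive for one user and for two uncoordinated GMAC users, and gave lower bounds of $1.38$ and $1.356$, respectively. The single-user gap has since been closed: Zheng, Zhou and Niu \cite{ZZN} proved that $2$ is optimal for deterministic algorithms. The value $2$ is also optimal with a harvesting receiver \cite{SNV} and with data arrivals \cite{RMA}. Vaze and Pillai \cite{VP} obtained ratio $2+\delta$ for acyclic networks, using a central controller that sees the arrivals at every node.

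To our knowledge, $2$ has remained the best guarantee for uncoordinated GMAC users. In \cite{Vaze}, both the online and the offline algorithm use the \emph{midpoint rule} \cite{PDDI}, under which a user with power $P$ sends at rate $\frac1K\ln(1+KP)$. This rule splits the GMAC into $K$ single-user channels, so by \cite{ZZN} a deterministic algorithm tied to it cannot give each user a ratio below $2$. Two questions remain. Can uncoordinated users beat $2$, against the same benchmark, by giving up the midpoint rule? And how close can they come to the true offline optimum of the GMAC?

To answer them we need the following definitions.

\begin{defn}
An input $\bs=(\sigma_1,\dots,\sigma_K)$ consists of one energy arrival sequence per user. An \emph{online algorithm} maps $\bs$ and a random seed $\omega$ to power profiles $P_1,\dots,P_K$ such that, for each $\omega$ and $t$, inputs that agree on $[0,t)$ produce profiles that agree on $[0,t)$. It is \emph{uncoordinated} if $\omega=(\omega_1,\dots,\omega_K)$ has independent components and $P_i$ depends only on $(\sigma_i,\omega_i)$. All users know the packet sizes and the current time.
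\end{defn}

\begin{defn}
An algorithm with completion time $D$ is \emph{$r$-competitive against} a benchmark $\T$ if $\mathbb E\,D(\bs)\le r\,\T(\bs)$ for every fixed input $\bs$.
\end{defn}

We write $x_S=\sum_{i\in S}x_i$ for any quantity indexed by users. For a positive vector $x$, let
\begin{equation}\label{eq:kappa}
\kappa(x)=\max_{\emptyset\ne S\subseteq\{1,\dots,K\}}\frac{(x_S)^2}{\sum_{i\in S}x_i^2},
\end{equation}
and put $\kappa=\kappa(B_1,\dots,B_K)$. By the Cauchy--Schwarz inequality, $1\le\kappa(x)\le K$, and $\kappa(x)=K$ exactly when all coordinates are equal. One can read $\kappa$ as an effective number of users.

Our results are the following. All of them assume unlimited batteries.
\begin{itemize}
\item For the time at which all packets can be jointly decoded, the optimal ratio of uncoordinated algorithms against the offline midpoint benchmark of \cite{Vaze} is exactly $1+\kappa/K$ (Theorems \ref{thm:lb} and \ref{thm:ub}). For two users this is
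\[\frac32+\frac{B_1B_2}{B_1^2+B_2^2}.\]
Not even a centralized randomized online algorithm does better.
\item For the same objective, the optimal ratio of uncoordinated algorithms against the true offline optimum is exactly $1+\kappa$. The same algorithm attains it, whereas GLO has ratio at least $K+1$ for all packet sizes.
\item Suppose that, as in \cite{Vaze}, the rates must lie in the capacity region at every instant, and each user is compared with its own offline midpoint time. Then a deterministic ratio below $2$ for all users is achievable if and only if the sizes are not all equal. The best such ratio lies between $1+\kappa/K$ and $1+\kappa/(K-\kappa/2)$ (Theorem \ref{thm:of}).
\item If each user also sees the arrivals of its neighbors in an undirected graph with independence number $\alpha$, then ratio $1+\alpha$ is achievable for the joint decoding time against the true optimum. This is optimal for equal sizes (Theorem \ref{thm:graph}).
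\end{itemize}
For $K=1$ the first two results reduce to the known value $2$.

\section{GMAC System Model}
The destination receives the sum of the $K$ transmitted signals and Gaussian noise of unit variance. Fixed channel gains can be absorbed into the energies. Packet sizes $B_i>0$ are measured in nats, and all packets are present at time $0$. Each sequence $\sigma_i$ has finitely many arrivals in any bounded interval, and $E_i(t)$ is the energy that user $i$ harvests in $[0,t]$. Thus $E_i$ is nondecreasing and right-continuous. We assume that $E_i(t)>B_i$ for some $t$, since otherwise packet $i$ cannot be delivered even offline. A measurable profile $P_i\ge0$ is \emph{feasible} if
\[U_i(t):=\int_0^tP_i\le E_i(t)\quad\text{for all }t,\]
and every algorithm must use feasible profiles.

The \emph{completion time} $D$ is the least $T$ such that
\begin{equation}\label{eq:region}
\int_0^T\ln(1+P_S(t))\,dt\ge B_S\quad\text{for all }S,
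\end{equation}
and $D=\infty$ if there is none. Condition \eqref{eq:region} is the standard region of a GMAC with time-varying powers \cite{TH,YU2}. Each user scales one long codeword by $\sqrt{P_i(t)}$, and the destination, knowing the powers, decodes jointly. As with rateless codes for the GMAC \cite{NESW}, the users need not agree on instantaneous rates. Like \cite{YU2,Vaze}, we ignore finite blocklength effects.

{\bf Offline Benchmarks:} The \emph{true optimum} $\T_O$ is the infimum of $D$ over all feasible profiles. For $w>0$, let $\T_i^{(w)}$ be the infimum of the times $T$ for which some feasible $P_i$ satisfies
\[\int_0^T\frac1w\ln(1+wP_i(t))\,dt\ge B_i,\]
and let $\T^{(w)}=\max_i\T_i^{(w)}$. The \emph{midpoint benchmark} is $\T^{(K)}$; for $K=2$, $\T_i^{(2)}$ is the offline time used in \cite{Vaze}. The singleton constraints in \eqref{eq:region} give
\begin{equation}\label{eq:solo}
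\T^{(1)}\le\T_O .
\end{equation}

Let $f(x)=e^x-1$ and $V_S=\sum_{i\in S}B_i^2$. For $H>B_i$, let $\tau_i(H)$ be the unique $\tau>0$ with
\begin{equation}\label{eq:tau}
\tau\ln(1+H/\tau)=B_i,\quad\text{that is,}\quad H=\tau f(B_i/\tau).
\end{equation}
This is the time user $i$ needs if it is alone and holds energy $H$. It decreases with $H$. We set $\tau_i(H)=\infty$ for $H\le B_i$.

\begin{lemma}\label{lem:off}
The time $T=\T_i^{(w)}$ satisfies $w\,\tau_i(E_i(T))\le T$. The time $T=\T_O$ satisfies $T\ln(1+E_S(T)/T)\ge B_S$ for all $S$.
\end{lemma}
\begin{IEEEproof}
For $T>\T_i^{(w)}$, Jensen's inequality gives $\frac Tw\ln(1+wE_i(T)/T)\ge B_i$. The left side is right-continuous in $T$ and tends to $0$ as $T\to0$. Hence $\T_i^{(w)}>0$ and the inequality also holds at $T=\T_i^{(w)}$, which is the first claim. The same argument applied to \eqref{eq:region} gives the second.
\end{IEEEproof}

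\section{Lower Bound on the Competitive Ratio}\label{sec:lb}
As in \cite{Vaze}, we use inputs with at most two arrivals per user and an initial energy close to the minimum that the packet requires. The new point is how the users interact in this regime. To send $B$ nats within a long time $t$, one needs about $B^2/2t$ energy beyond the minimum $B$. If each user in $S$ gets just the surplus it would need alone, the total surplus is proportional to $V_S$. What the users need together is proportional to $(B_S)^2$, and they must make up the difference with time.

\begin{thm}\label{thm:lb}
(a) Let $w>0$. If an online algorithm, possibly centralized and randomized, is $r$-competitive against $\T^{(w)}$, then $r\ge1+\kappa/w$.

(b) If an uncoordinated algorithm, possibly randomized, is $r$-competitive against $\T_O$, then $r\ge1+\kappa$.
\end{thm}
\begin{IEEEproof}
In case (b) set $w=1$. For $t\ge1$ let
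\[\delta_i(t)=\frac tw f\Big(\frac{wB_i}t\Big)-B_i>0 .\]
Then $2t\,\delta_i(t)\to wB_i^2$ as $t\to\infty$. For a nonempty set $A$ of users, define the input $\bs(A,t)$ as follows. Each $i\in A$ receives $B_i$ at time $0$ and $\delta_i(t)$ at time $t$. Each $j\notin A$ receives $2B_j$ at time $0$. Nothing else arrives.

\emph{Step 1: offline times.} There is a constant $C$, independent of $t$, such that
\begin{align}
\T^{(w)}(\bs(A,t))&\le t+C,\label{eq:b1}\\
\T_O(\bs(\{i\},t))&\le t+C\quad\text{if }w=1.\label{eq:b2}
\end{align}
Indeed, let $i\in A$ use power $p_i=(B_i+\delta_i(t))/t$ on $[c_i,c_i+t]$, where $c_i=\delta_i(t)/p_i<t$. It spends exactly $B_i$ by time $t$ and $B_i+\delta_i(t)$ in total, so the profile is feasible. Also $\frac tw\ln(1+wp_i)=B_i$, and $c_i\le t\delta_i(t)/B_i$ is bounded in $t$. For $j\notin A$ we have $\T_j^{(w)}\le w\tau_j(2B_j)$. This proves \eqref{eq:b1}. For \eqref{eq:b2}, first serve the users $j\ne i$ one at a time, which takes $\sum_{j\ne i}\tau_j(2B_j)$, and delay the profile of user $i$ by this amount.

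Both benchmarks are finite on every $\bs(A,t)$. Hence the algorithm has $D<\infty$ almost surely on each of these inputs.

\emph{Step 2: the users in $A$ are silent before $t$.} Let $\lambda(p)=p-\ln(1+p)$. This function is convex and increasing on $[0,\infty)$, is positive for $p>0$, and satisfies $\lambda(p)\sim p^2/2$ as $p\to0$. On $\bs(A,t)$ the users in $A$ have total energy $B_A+\delta_A(t)$. So if $D<\infty$, then \eqref{eq:region} gives
\begin{equation}\label{eq:loss}
\int_0^\infty\lambda(P_A)\le\delta_A(t).
\end{equation}
For each integer $n>t$, the inputs $\bs(A,t)$ and $\bs(A,n)$ agree on $[0,t)$. Applying \eqref{eq:loss} to $\bs(A,n)$ shows that, on $\bs(A,t)$, almost surely $\int_0^t\lambda(P_A)\le\delta_A(n)$ for all such $n$. Letting $n\to\infty$ gives $\int_0^tP_A=0$ almost surely.

\emph{Step 3: the cost of finishing early.} Fix a nonempty $S$ and $\rho>\max\{r,1\}$. Suppose that for all large $t$, on input $\bs(S,t)$,
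\begin{equation}\label{eq:event}
\Pr\Big(\int_t^{\rho t}P_S\ge B_S\Big)>0 .
\end{equation}
Some outcome then lies in this event and satisfies \eqref{eq:loss} with $A=S$. By Jensen's inequality on $[t,\rho t]$,
\[\delta_S(t)\ge(\rho-1)t\;\lambda\Big(\frac{B_S}{(\rho-1)t}\Big).\]
Multiplying by $2t$ and letting $t\to\infty$ yields
\begin{equation}\label{eq:rho}
\rho\ge1+\frac{(B_S)^2}{wV_S}.
\end{equation}
Taking $S$ to attain $\kappa$ and letting $\rho\downarrow\max\{r,1\}$ proves the theorem. It remains to establish \eqref{eq:event}. Let $t$ be so large that $r(t+C)<\rho t$.

\emph{Step 4: case (a).} By \eqref{eq:b1}, $\mathbb E D<\rho t$ on $\bs(S,t)$, so $D\le\rho t$ with positive probability. In that event $\int_0^{\rho t}P_S\ge B_S$, since $\ln(1+p)\le p$. Step 2 now gives \eqref{eq:event}.

\emph{Step 5: case (b).} Let $i\in S$. By \eqref{eq:b2} and the argument of Step 4, the event $\int_t^{\rho t}P_i\ge B_i$ has positive probability on $\bs(\{i\},t)$. User $i$ observes the same arrivals on $\bs(\{i\},t)$ and on $\bs(S,t)$, so $P_i$ is the same function of $\omega_i$ on both. The seeds are independent. Hence on $\bs(S,t)$ these $|S|$ events occur together with positive probability, which gives \eqref{eq:event}.
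\end{IEEEproof}

\begin{rem}\label{rem:glo}
On $\bs(\{i\},t)$, GLO with the midpoint rule keeps user $i$ silent until $t$, and then spends $B_i+\delta_i(t)$ evenly over a duration $Kt/w$. Decoding requires that at least $B_i$ has been spent, so $D\ge(1+K/w-o(1))t$. Thus, for all packet sizes, the ratio of GLO is at least $2$ against $\T^{(K)}$ and at least $K+1$ against $\T_O$.
\end{rem}

{\it Discussion:} The term $1$ in Theorem \ref{thm:lb} is the forced wait of Step 2. The term $\kappa/w$ is the time that the users then need to share the channel with the energy they have.

\section{Upper Bound on the Competitive Ratio}\label{sec:ub}
Under the midpoint rule, a user with energy $H$ spreads it over a time $K\tau_i(H)$. We show that $\kappa\tau_i(H)$ is enough, whatever the energies and starting times of the other users. For $H>B_i$ define
\[\pi_i(H)=\frac{H}{\kappa\,\tau_i(H)}=\frac1\kappa f\Big(\frac{B_i}{\tau_i(H)}\Big),\]
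which increases with $H$.

{\bf Ratchet Algorithm:} User $i$ is silent until the first arrival time $t$ with $E_i(t)>B_i$, when it sets its \emph{budget} to $H=E_i(t)$. From then on it transmits with power $\pi_i(H)$, and it stops for good when $U_i$ reaches $H$. At each arrival time $t$ before it stops, it raises the budget to $E_i(t)$ if this brings the stopping time forward, that is, if
\begin{equation}\label{eq:switch}
\frac{E_i(t)-U_i(t)}{\pi_i(E_i(t))}<\frac{H-U_i(t)}{\pi_i(H)} .
\end{equation}
Otherwise it keeps the old budget.

The algorithm is deterministic and uncoordinated. It is feasible because $U_i(t)\le H\le E_i(t)$ throughout. Let $F_i$ be the time at which user $i$ stops.

\begin{thm}\label{thm:ub}
On every input, the Ratchet algorithm satisfies $D\le\max_iF_i$, and
\[F_i\le\Big(1+\frac\kappa w\Big)\T_i^{(w)}\quad\text{for all $i$ and all $w>0$}.\]
In particular, it is $(1+\kappa/K)$-competitive against $\T^{(K)}$ and $(1+\kappa)$-competitive against $\T_O$.
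\end{thm}

The main task is to prove that the packets can be decoded, since no user ever checks \eqref{eq:region}. The first lemma shows that interference is worst when all users start together at their peak powers.

\begin{lemma}\label{lem:align}
For $i\in S$, let $p_i,\ell_i>0$, $0\le P_i\le p_i$ and $\int_0^\infty P_i=p_i\ell_i$. Then
\[\int_0^\infty\!\ln(1+P_S)\ge\int_0^\infty\!\ln\Big(1+\sum_{i\in S}p_i\mathbf 1_{\{t<\ell_i\}}\Big)dt .\]
\end{lemma}
\begin{IEEEproof}
Label $S$ as $1,\dots,m$ with $\ell_1\ge\dots\ge\ell_m$. Let $Q_j=p_1+\dots+p_j$ and $Q_0=0$. At every instant,
\begin{align*}
\ln(1+P_S)&=\sum_{j=1}^m\ln\Big(1+\frac{P_j}{1+P_1+\dots+P_{j-1}}\Big)\\
&\ge\sum_{j=1}^m\ln\Big(1+\frac{P_j}{1+Q_{j-1}}\Big)\\
&\ge\sum_{j=1}^m\frac{P_j}{p_j}\ln\frac{1+Q_j}{1+Q_{j-1}},
\end{align*}
where the last step uses concavity on $[0,p_j]$. The last line integrates to $\sum_j\ell_j\ln\frac{1+Q_j}{1+Q_{j-1}}$. This equals the right side of the lemma, because the intervals $[0,\ell_j)$ are nested.
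\end{IEEEproof}

The constant $\kappa$ arose in Section \ref{sec:lb} from an expansion at vanishing power. The next lemma extends its role to all powers.

\begin{lemma}\label{lem:convex}
Let $x$ be a positive vector, let $A$ be a nonempty set of users, and let $0<a\le1/\kappa(x)$. Then
\[h(u)=\ln\Big(1+a\sum_{i\in A}f(x_iu)\Big)\]
is convex on $[0,\infty)$. Consequently, on $(0,\infty)$ the function $h(u)/u$ is nondecreasing and at least $a\,x_A$.
\end{lemma}
\begin{IEEEproof}
Let $M=e^h$. Using $f'=f''=1+f$, for every real $z$ we have
\begin{align*}
Mz^2-2M'z+M''={}&(z-ax_A)^2\\
&+a\Big(\sum_{i\in A}x_i^2-a(x_A)^2\Big)\\
&+a\sum_{i\in A}f(x_iu)(z-x_i)^2 .
\end{align*}
The middle term is nonnegative by \eqref{eq:kappa}, and so are the other two. The discriminant in $z$ is therefore nonpositive, that is, $(M')^2\le MM''$. This says $h''\ge0$. The last claim follows from $h(0)=0$ and $h'(0)=ax_A$.
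\end{IEEEproof}

\begin{lemma}\label{lem:merge}
For every nonempty $S$ and all $\theta_i>0$, $i\in S$,
\[\Phi_S:=\int_0^\infty\!\ln\Big(1+\sum_{i\in S}\frac{f(B_i/\theta_i)}\kappa\mathbf 1_{\{t<\kappa\theta_i\}}\Big)dt\ge B_S .\]
\end{lemma}
\begin{IEEEproof}
We use induction on the number of distinct values among the $\theta_i$, and apply Lemma \ref{lem:convex} with $x=(B_1,\dots,B_K)$. If all $\theta_i$ equal $\theta$, take $A=S$ and $a=1/\kappa$. Then $\Phi_S=\kappa\theta\,h(1/\theta)\ge B_S$.

Otherwise, let $\theta'<\theta''$ be the two smallest values, and let $A=\{i\in S:\theta_i=\theta'\}$. The users in $S\setminus A$ have a constant total power $Q$ on $[0,\kappa\theta'')$. If all users in $A$ are given a common value $\theta\in[\theta',\theta'']$, then
\begin{align*}
\Phi_S&=\Phi_{S\setminus A}+\kappa\theta\ln\Big(1+\frac{\sum_{i\in A}f(B_i/\theta)}{\kappa(1+Q)}\Big)\\
&=\Phi_{S\setminus A}+\kappa\theta\,h(1/\theta),
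\end{align*}
where now $a=1/(\kappa(1+Q))\le1/\kappa$. By Lemma \ref{lem:convex}, this is nonincreasing in $\theta$. Raising $\theta$ from $\theta'$ to $\theta''$ therefore does not increase $\Phi_S$, and it removes one distinct value.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ub}]
While user $i$ is transmitting, call $t+(H-U_i(t))/\pi_i(H)$ its projected stopping time. This quantity is constant between arrivals, and by \eqref{eq:switch} it does not increase at an arrival. So $F_i$ is finite and is at most every projected stopping time.

Consider an arrival time $t<F_i$ with $E_i(t)>B_i$. Whether or not the budget changes, the projected stopping time just after this arrival is at most $t+(E_i(t)-U_i(t))/\pi_i(E_i(t))$. Hence
\begin{equation}\label{eq:F}
F_i\le t+\kappa\,\tau_i(E_i(t)).
\end{equation}
In fact \eqref{eq:F} holds for all $t\ge0$. It is trivial if $t\ge F_i$ or $E_i(t)\le B_i$, and otherwise it follows from the bound at the last arrival in $[0,t]$. Taking $t=\T_i^{(w)}$ and using Lemma \ref{lem:off} gives $F_i\le(1+\kappa/w)\T_i^{(w)}$.

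Now let $H_i$ be the final budget of user $i$. Put $\theta_i=\tau_i(H_i)$ and $p_i=\pi_i(H_i)=f(B_i/\theta_i)/\kappa$. Budgets only grow and $\pi_i$ is increasing, so $P_i\le p_i$. The final budget is spent completely, so $\int_0^\infty P_i=H_i=p_i\kappa\theta_i$. Lemma \ref{lem:align} with $\ell_i=\kappa\theta_i$, followed by Lemma \ref{lem:merge}, gives $\int_0^\infty\ln(1+P_S)\ge B_S$ for every $S$. All powers vanish after $\max_iF_i$, so $D\le\max_iF_i$. The two stated ratios follow from $w=K$, and from $w=1$ together with \eqref{eq:solo}.
\end{IEEEproof}

\begin{rem}
The proof is unchanged if the algorithm uses any common number $L\ge\kappa$ in place of $\kappa$, and the ratio is then $1+L/w$. A user thus needs only its own packet size and such a bound.
\end{rem}

\section{Examples}
For two users with size ratio $b=B_2/B_1\ge1$, we have $\kappa=(1+b)^2/(1+b^2)$. Table \ref{tab} lists the resulting optimal ratios. Its last row is the per-user guarantee proved in the next section.

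\begin{table}[ht]
\centering
\caption{Ratios for two uncoordinated users, rounded.}\label{tab}
\begin{tabular}{l|ccccc}
$b$&$1$&$2$&$4$&$10$&$\to\infty$\\\hline
GLO against $\T^{(2)}$&2&2&2&2&2\\
Optimal against $\T^{(2)}$&2&1.90&1.74&1.60&1.5\\
Optimal against $\T_O$&3&2.80&2.47&2.20&2\\
Theorem \ref{thm:of}(c)&2&1.97&1.81&1.63&1.5
\end{tabular}
\end{table}

For more users, note that
\[\frac{(B_S)^2}{V_S}=\max_{\beta>0}\sum_{i\in S}(2\beta B_i-\beta^2B_i^2).\]
For fixed $\beta$, the best set is $\{i:B_i<2/\beta\}$. So the maximum in \eqref{eq:kappa} is attained by the $m$ smallest packets for some $m$, and $\kappa$ can be found by sorting. If $B_i=2^i$, the $m$ smallest packets give $3(2^m-1)/(2^m+1)$, so $\kappa<3$ for every $K$. The two ratios of the Ratchet algorithm are then below $1+3/K$ and $4$. Those of GLO are at least $2$ and $K+1$, by Remark \ref{rem:glo}.

{\it Discussion:} Theorem \ref{thm:ub} bounds the time at which each user stops, but a packet may have to wait for the other users before it is decoded. The next section removes this wait, at some cost in the ratio.

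\section{Outage-Free Transmission}
We now require each user to choose a rate $R_i(t)\ge0$ along with its power, from the same information. The algorithm is \emph{outage-free} if, on every input,
\begin{equation}\label{eq:of}
R_S(t)\le\ln(1+P_S(t))\quad\text{for all $S$ and $t$}.
\end{equation}
Packet $i$ is delivered at the first time $C_i$ with $\int_0^{C_i}R_i=B_i$. The midpoint rule is used in \cite{Vaze} to ensure \eqref{eq:of}. Asymmetric outage-free rules were developed in \cite{SDP} for fading channels with known statistics. Here there are no statistics, and we use the clock instead: it confines the state of every active user to a known range.

Fix $r\in(1,2]$ and let $X_r=\prod_j[B_j,rB_j]$. For $y\in[1,r]$ define the \emph{share}
\[a_i^r(y)=\frac1{\max\{\kappa(x):x\in X_r,\ x_i=yB_i\}} .\]
It is continuous in $y$, and $a_i^r(y)\ge1/K$.

{\bf Share Algorithm:} User $i$ waits until the first time $s_i>0$ with $K\tau_i(E_i(s_i))\le s_i$, and sets $z_i=KB_i/s_i$. For $t\in[s_i,rs_i]$, until its packet is delivered, it uses
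\[R_i(t)=a_i^r(t/s_i)\,z_i,\qquad P_i(t)=a_i^r(t/s_i)\,f(z_i).\]

The waiting rule is the one used in \cite{ZZN,RMA,VP}, applied to the midpoint rate. The time $s_i$ exists by right-continuity, and $s_i\le\T_i^{(K)}$ by Lemma \ref{lem:off}.

\begin{thm}\label{thm:of}
The Share algorithm is feasible, uncoordinated and outage-free. It satisfies $C_i\le r\,\T_i^{(K)}$ for all users and all inputs in each of the following cases:
\begin{enumerate}
\item[(a)] for some $r<2$ depending only on the packet sizes, if these are not all equal;
\item[(b)] for $r=\min\{2,\,1+\kappa/(K-\kappa/2)\}$;
\item[(c)] if $K=2$ and $b=B_2/B_1\ge1$, for the root $r\in(1,2]$ of
\[r+\int_1^r\Big(\frac{\max\{b-y,0\}}{b+y}\Big)^2dy=2 .\]
\end{enumerate}
Conversely, every deterministic outage-free online algorithm with this guarantee has $r\ge1+\kappa/K$. In particular, $r\ge2$ when all sizes are equal.
\end{thm}
\begin{IEEEproof}
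Integrating \eqref{eq:of} shows $D\le\max_iC_i$, so the converse follows from Theorem \ref{thm:lb}(a).

\emph{Feasibility.} User $i$ spends $f(z_i)/z_i$ per nat, hence at most $(s_i/K)f(KB_i/s_i)$ in total. This is at most $E_i(s_i)$ by the choice of $s_i$ and \eqref{eq:tau}.

\emph{No outage.} For any positive vector $z$ and any $a\in[0,1/\kappa(z)]^K$,
\begin{equation}\label{eq:share}
f\Big(\sum_ia_iz_i\Big)\le\sum_ia_if(z_i).
\end{equation}
Indeed, the left side minus the right side is convex in $a$, so it suffices to check the vertices of the cube. At a nonzero vertex, \eqref{eq:share} is the bound $h(1)\ge z_A/\kappa(z)$ of Lemma \ref{lem:convex}.

Fix $t>0$. Put $x_j=B_jt/s_j$ if user $j$ is transmitting at time $t$, and $x_j=B_j$ otherwise. Then $x\in X_r$, so the share of every transmitting user is at most $1/\kappa(x)$. The vector $(K/t)x$ has the same value of $\kappa(\cdot)$ as $x$, and its $j$th coordinate is $z_j$ for every transmitting $j$. Apply \eqref{eq:share} to this vector, with the actual shares for the transmitting users in $S$ and zero for all others. This gives \eqref{eq:of}.

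\emph{Delivery.} Over $[s_i,rs_i]$ user $i$ can send $KB_i\int_1^ra_i^r$ nats. So $C_i\le rs_i\le r\T_i^{(K)}$ whenever
\begin{equation}\label{eq:cond}
\int_1^ra_i^r(y)\,dy\ge\frac1K .
\end{equation}
This always holds for $r=2$. We verify it in the three cases.

(a) For each $i$ there is a $j$ with $B_j\ne B_i$. Then $yB_i\notin[B_j,2B_j]$ for all $y$ near $1$ if $B_j>B_i$, and for all $y$ near $2$ if $B_j<B_i$. For such $y$, the compact set defining $a_i^2(y)$ contains no constant vector, so $a_i^2(y)>1/K$. Hence $\int_1^2a_i^2>1/K$ for every $i$. Since $a_i^r\ge a_i^2$ on $[1,r]$, condition \eqref{eq:cond} holds for all $i$ when $r<2$ is close enough to $2$.

(b) We claim that $\kappa(x)\le\kappa\,(1+\frac12\ln r)$ for $x\in X_r$. Given $S$, let $S(y)=\{i\in S:x_i>yB_i\}$. Then
\[x_S=B_S+\int_1^r\!B_{S(y)}\,dy,\quad\sum_{i\in S}x_i^2=V_S+\int_1^r\!2yV_{S(y)}\,dy .\]
Using $B_A\le\sqrt{\kappa V_A}$ for every $A$, and then the Cauchy--Schwarz inequality,
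\begin{align*}
(x_S)^2&\le\kappa\Big(\sqrt{V_S}+\int_1^r\sqrt{V_{S(y)}}\,dy\Big)^2\\
&\le\kappa\Big(1+\int_1^r\frac{dy}{2y}\Big)\sum_{i\in S}x_i^2 .
\end{align*}
This proves the claim. As $\ln r\le r-1$, the integral in \eqref{eq:cond} is at least $2(r-1)/(\kappa(r+1))$. This equals $1/K$ for $r=1+\kappa/(K-\kappa/2)$.

(c) For two users,
\[\frac1{\kappa(x)}=\frac12+\frac12\Big(\frac{x_2-x_1}{x_2+x_1}\Big)^2 .\]
If $x_1=yB_1$, the admissible ratio $x_2/x_1$ nearest to $1$ is $\max\{1,b/y\}$. If $x_2=yB_2$, it is $\max\{1,by/r\}$. Therefore
\[a_1^r(y)=\frac12+\frac12\Big(\frac{\max\{b-y,0\}}{b+y}\Big)^2\]
and $a_2^r(y)=a_1^r(r/y)$. The equation for $r$ says that $\int_1^ra_1^r=1/2$. Since $a_1^r$ is nonincreasing and $r/y\le1+r-y$ on $[1,r]$, we have $a_2^r(y)\ge a_1^r(1+r-y)$. So $\int_1^ra_2^r\ge1/2$ as well.
\end{IEEEproof}

{\it Discussion:} Theorem \ref{thm:of} keeps the benchmark, the per-user objective, the instantaneous capacity constraint and the absence of run-time coordination from \cite{Vaze}. Advance knowledge of unequal packet sizes is enough to improve on the ratio $2$ for all users at once.

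\section{Partially Coordinated Users}
We return to the completion time $D$ and the benchmark $\T_O$. For equal sizes, uncoordinated users cannot beat $K+1$, and we ask how much local information helps. Let $G$ be a known undirected graph on the users, with independence number $\alpha$, and let $N[i]$ consist of $i$ and its neighbors. An online algorithm is \emph{$G$-local} if $P_i$ depends only on $(\sigma_j)_{j\in N[i]}$ and on $\omega_i$, where the seeds $\omega_i$ are independent.

{\bf Neighborhood Algorithm:} User $i$ waits until the first time $s_i>0$ such that
\[s_i\ln(1+E_A(s_i)/s_i)\ge B_A\quad\text{for all }A\subseteq N[i].\]
It then transmits with power $E_i(s_i)/(\alpha s_i)$ on $[s_i,(1+\alpha)s_i]$.

\begin{thm}\label{thm:graph}
For all packet sizes, the Neighborhood algorithm is $(1+\alpha)$-competitive against $\T_O$. If the sizes are equal, no $G$-local algorithm has a smaller ratio.
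\end{thm}
\begin{IEEEproof}
The algorithm is feasible and $G$-local, and $s_i\le\T_O$ by Lemma \ref{lem:off}. All users stop by $(1+\alpha)\T_O$, so it suffices to prove $\int_0^\infty\ln(1+P_S)\ge B_S$ for each $S$.

Partition $S$ greedily. Among the remaining users choose a center $c$ with smallest $s_c$, form a group $A$ from the remaining users in $N[c]$, and remove $A$. The centers are pairwise nonadjacent, so there are at most $\alpha$ groups.

Fix a group $A$ with center $c$. Each $j\in A$ has $s_j\ge s_c$. Let $\tilde P_j$ equal $E_j(s_c)/(\alpha s_j)$ on $[s_j,(1+\alpha)s_j]$ and zero elsewhere. Then $\tilde P_j\le P_j$. Moreover $\tilde P_A\le p:=E_A(s_c)/(\alpha s_c)$ and $\int_0^\infty\tilde P_A=\alpha s_cp$. By concavity on $[0,p]$,
\begin{align*}
\int_0^\infty\frac{\ln(1+\alpha P_A)}\alpha&\ge\frac{\ln(1+\alpha p)}{\alpha p}\int_0^\infty\tilde P_A\\
&=s_c\ln(1+E_A(s_c)/s_c)\ge B_A .
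\end{align*}
With at most $\alpha$ groups, concavity also gives $\ln(1+P_S)\ge\sum_A\frac1\alpha\ln(1+\alpha P_A)$. Integrating proves the upper bound.

For the lower bound, repeat the proof of Theorem \ref{thm:lb}(b) with $S$ an independent set of size $\alpha$. No $i\in S$ has a neighbor in $S$, so user $i$ still observes the same arrivals on $\bs(\{i\},t)$ and $\bs(S,t)$. Step 5 thus applies unchanged. For equal sizes $(B_S)^2/V_S=\alpha$, and \eqref{eq:rho} gives the ratio $1+\alpha$.
\end{IEEEproof}

{\it Discussion:} For equal sizes, the single-user ratio $2$ is attainable against the true optimum exactly when $G$ is complete.

\section{Conclusions}
For uncoordinated GMAC users with known packet sizes and unlimited batteries, the optimal competitive ratio for the joint decoding time is $1+\kappa/K$ against the midpoint benchmark and $1+\kappa$ against the true optimum. The hard inputs have vanishing power, and Lemma \ref{lem:convex} shows that higher powers are no worse. For outage-free transmission with per-user guarantees, we determined when a deterministic ratio below $2$ is possible, but our bounds for unequal sizes do not coincide. The exact value there remains open. So does the ratio against the true optimum when the users share a random seed, a case that Theorem \ref{thm:lb}(b) does not cover.

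\end{document}
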